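\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{\bfseries Theorem}[section]
\newtheorem{lemma}{\bfseries Lemma}[section]
\newtheorem{assumption}{\bfseries Assumption}[section]
\newtheorem{definition}{\bfseries Definition}[section]
\newtheorem{proposition}{\bfseries Proposition}[section]
\newtheorem{corollary}{\bfseries Corollary}[section]
\newcommand{\sd}{\operatorname{sd}}
\allowdisplaybreaks

\title{\LARGE \bf
Optimal Finite-Sample Learning of Stationary Equilibria\\ in General-Sum Stackelberg Games
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
In general-sum Markov games, Q-value iteration need not converge, and its known finite-time bounds contain an error that does not vanish. This paper determines how much data is needed to learn a stationary Stackelberg equilibrium by any method. With $S$ states, $A$ leader actions, $B$ follower actions, and discount factor $\gamma$, the minimax number of transition samples for accuracy $\epsilon$ is $SAB/((1-\gamma)^3\epsilon^2)$ up to logarithmic factors, which is the single-agent rate. No structural assumption is placed on the game. The upper bound extends to stationary Nash equilibria with any number of players. Solving the empirical game does not attain this rate: all of its equilibria can have constant error after nearly $S^2$ samples. The main tool is a new theorem in adaptive data analysis. It answers adaptively chosen statistical queries on a finite domain to accuracy $\alpha$ with $\alpha^{-2}$ samples up to logarithmic factors, where earlier methods need $\alpha^{-3}$.
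\end{abstract}

\section{INTRODUCTION}
The statistical cost of reinforcement learning (RL) with a simulator is well understood for one agent. Write $H=1/(1-\gamma)$. Up to logarithmic factors, $H^3/\epsilon^2$ samples per state--action pair are necessary and sufficient to find an $\epsilon$-optimal stationary policy~\cite{azar,agarwal,li2020}. The same rate is attainable in two-player zero-sum Markov games~\cite{sidford,zhang}. These analyses use the fact that the Bellman operator is a contraction, so that the optimal value is unique and stable under perturbations.

General-sum games lack this structure. Nash Q-learning is known to converge only under strong conditions on the stage games~\cite{hu}. Value iteration can cycle, and deterministic stationary equilibria may not exist~\cite{zinkevich}. Computing an approximate stationary equilibrium is PPAD-hard even in turn-based games~\cite{daskalakis,jin}. Finite-sample theory has therefore concentrated on finite horizons and nonstationary policies~\cite{liu,li2022,daskalakis}, for which backward induction is available.

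These difficulties persist when a leader moves first at each state and a follower replies. Jeong and Lee~\cite{jeong} studied Stackelberg Q-value iteration with known transitions. They bounded its distance from a stationary equilibrium Q-function by $6H\gamma^k+3H\epsilon_0$, where the slack $\epsilon_0$ comes from an assumption on the iterates and does not decrease with $k$. They proposed learning from samples and weakening the assumptions as the next problems. Other Stackelberg learning results concern a leader who moves only once~\cite{bai} or myopic followers~\cite{zhong}.

The natural way to learn a stationary equilibrium is the \emph{plug-in method}, which solves the game defined by the empirical transition frequencies. Estimating every transition distribution in total variation justifies this method, at the price of an extra factor $S$. Subramanian, Sinha, and Mahajan~\cite{subramanian} state that $\widetilde O(H^3/\epsilon^2)$ samples per state--action pair already suffice for it. We show that such a guarantee cannot hold in general. The equilibrium values of the empirical game depend on the samples, and in a general-sum game they can encode the samples completely.

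Controlling this dependence is the subject of adaptive data analysis~\cite{dwork}. To our knowledge, the best previous bound for answering $k$ adaptive queries on a domain of size $S$ to accuracy $\alpha$, with logarithmic dependence on $k$, is $\widetilde O(\sqrt{\log S}\,\log k/\alpha^3)$~\cite{bassily}. Lyu and Talwar~\cite{lyu} proved it optimal among mechanisms that are accurate on both the distribution and the sample. The exponent $3$ is too large for our purpose. We obtain the exponent $2$ with a mechanism that need not be accurate on its whole sample.

The paper makes three contributions. (i) We prove that $\widetilde\Theta(SABH^3/\epsilon^2)$ is the minimax sample complexity of stationary Stackelberg equilibria (Theorems~\ref{thm:main} and~\ref{thm:lower}). The upper bound holds for every game and every $\epsilon\in(0,H]$, and it extends to stationary Nash equilibria (Corollary~\ref{cor:nash}). (ii) We answer $k$ adaptive queries with $\alpha^{-2}\operatorname{polylog}(S,k,1/\alpha)$ samples (Theorem~\ref{thm:ada}), and the error can be made to scale with the standard deviation of each query. (iii) We show that the plug-in method needs $\Omega(S/\log S)$ samples per state--action pair, whichever equilibrium it selects (Theorem~\ref{thm:plugin}).

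The guarantee in (i) is statistical. The algorithm makes polynomially many calls to an arbitrary approximate equilibrium solver for known games, and polynomially many other operations. By the hardness results above, a polynomial-time learner is not to be expected.

\section{PRELIMINARIES AND PROBLEM FORMULATION}
\textbf{Stackelberg Markov games.}
We use the model of~\cite{jeong}. The state space ${\cal S}$ and the action spaces of the leader and the follower have sizes $S$, $A$, and $B$. At state $s$, the leader draws $a\sim\pi^1(\cdot\mid s)$. The follower sees $a$ and draws $b\sim\pi^2(\cdot\mid s,a)$. For the triple $x=(s,a,b)$, player $i\in\{1,2\}$ receives $r^i(x)$, and the next state has distribution $P_x$. The discount factor is $\gamma\in(0,1)$.

For a distribution $p$ on ${\cal S}$ and $f\in\mathbb{R}^{\cal S}$, we write $pf=\sum_s p(s)f(s)$ and $\sd_p(f)=(pf^2-(pf)^2)^{1/2}$. Products of vectors and inequalities between them are taken pointwise. A stationary joint policy $\pi$ induces a state transition matrix $P_\pi$ and expected reward vectors $r^i_\pi$. Its value functions are
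\[ V^i_\pi=(I-\gamma P_\pi)^{-1}r^i_\pi,\qquad Q^i_\pi(x)=r^i(x)+\gamma P_xV^i_\pi . \]

\begin{definition}\label{def:eq}
A stationary pair $\pi=(\pi^1,\pi^2)$ is an \emph{$\epsilon$-equilibrium} if, for all stationary $\mu^1,\mu^2$ and all $s,a$,
\[ V^1_{\mu^1,\pi^2}(s)\le V^1_\pi(s)+\epsilon \]
and
\begin{align*}
&\sum_b\mu^2(b\mid s,a)\,Q^2_{\pi^1,\mu^2}(s,a,b)\\
&\qquad\le\sum_b\pi^2(b\mid s,a)\,Q^2_\pi(s,a,b)+\epsilon .
\end{align*}
\end{definition}
\vspace{0.2cm}

Each player faces a Markov decision process, so history-dependent deviations gain no more than stationary ones. For $\epsilon=0$, the definition says that the follower is greedy for $Q^2_\pi$ after every leader action, and that the leader is greedy for $Q^1_\pi$ given this reply. This is the stagewise, or feedback, Stackelberg equilibrium, as distinct from commitment to an entire policy. For deterministic $\pi$, the pair $(Q^1_\pi,Q^2_\pi)$ is the fixed point $(Q^1_*,Q^2_*)$ considered in~\cite{jeong}.

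Splitting each stage into two half-steps with discount factor $\sqrt\gamma$ gives a turn-based game. Its stationary Nash equilibria, required to hold from every state, are exactly the $0$-equilibria above. Hence a randomized $0$-equilibrium always exists by Fink's theorem~\cite{fink}.

\vspace{0.2cm}
\textbf{Adaptive statistical queries.}
A \emph{mechanism} holds independent samples from an unknown distribution $p$ on ${\cal S}$. An \emph{analyst} submits at most $k$ queries $u\in\mathbb{R}^{\cal S}$, and the mechanism answers each with an estimate of $pu$. A query may depend on $p$, on the earlier answers, and on randomness that is independent of the samples.

We use Bernstein's inequality in the following form. If $\hat p$ is the empirical distribution of $n$ samples and $f$ is fixed, then with probability at least $1-2e^{-t}$,
\begin{equation}\label{eq:bern}
|(\hat p-p)f|\le\sqrt{\frac{2t\,pf^2}{n}}+\frac{2t\|f\|_\infty}{n}.
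\end{equation}

\vspace{0.2cm}
\textbf{Problem formulation.}
The goal is to output an $\epsilon$-equilibrium using as few samples as possible in the standard generative model.

\vspace{0.2cm}
\begin{assumption}\label{ass}
The rewards are known and lie in $[0,1]$. The learner can draw independent samples from $P_x$ for any triple $x$.
\end{assumption}
\vspace{0.2cm}

Unknown mean rewards can be estimated to accuracy $O(\epsilon/H)$ with $\widetilde O(H^2/\epsilon^2)$ further samples per triple, which does not change the rate.

\section{ADAPTIVE QUERIES AT THE NONADAPTIVE RATE}
\subsection{Construction of the Mechanism}
We split the samples into blocks and write the empirical mean of the last block as a telescoping sum of differences between consecutive blocks. Each difference is predicted by an online learner, called a \emph{tracker}, and only predictions are released. A block therefore influences the analyst only through the mistakes of two trackers. Apart from the first tracker, each one follows pure sampling noise, so it makes many mistakes only if much has been revealed about its two blocks. Together, these facts force the number of mistakes to decay geometrically along the chain. The last tracker makes none, and the last block behaves like fresh data.

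Bounding overfitting by the description length of a transcript is an idea from~\cite{dwork2,blum}. The potential below is the Gaussian mixture used for self-normalized processes~\cite{pena}, and predicting with such potentials is familiar in online learning~\cite{orabona,foster}. The new ingredient is the chain of trackers.

Fix $\alpha,\delta\in(0,1)$ and $k\ge1$. For an integer $g\ge2$, put
\begin{align*}
L&=\lceil\log_2g\rceil, & \beta&=2\ln(8Skg^3/\delta),\\
\tau&=144\sqrt{\beta/g}, & n&=\lceil g\beta\rceil,
\end{align*}
and choose the least $g$ with $(L+1)\tau\le\alpha$. Then $\sqrt g\ge1/\alpha$, $L\ge2$, and
\begin{equation}\label{eq:size}
Ln=O\!\left(\frac1{\alpha^2}\log^5\frac{2Sk}{\alpha\delta}\right).
\end{equation}
A query $u$ is \emph{admissible} if $\|u\|_\infty\le1/\alpha$ and $pu^2\le1$. In particular, every $u\in[-1,1]^{\cal S}$ is admissible.

Draw $L$ blocks of $n$ samples, with empirical distributions $\hat p_1,\dots,\hat p_L$. Tracker $\ell\in\{1,\dots,L\}$ stores vectors $F_\ell,G_\ell\in\mathbb{R}^{\cal S}$, initially zero, and we set $G_{L+1}=0$. A state $s$ is \emph{live in block $\ell$} if
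\[ G_\ell(s)+G_{\ell+1}(s)\le g . \]
Let $\chi_\ell$ be the indicator of the states currently live in block $\ell$, and set $\chi_0=0$ and $\hat p_0=0$. Define
\[ \Psi(F,G)=\sum_{s\in{\cal S}}\frac{1}{\sqrt{1+G(s)}}\exp\!\left(\frac{F(s)^2}{2(1+G(s))}\right). \]
For a query $u$, the \emph{target} and the \emph{prediction} of tracker $\ell$ are
\begin{align*}
d_\ell(u)&=\hat p_\ell(\chi_\ell u)-\hat p_{\ell-1}(\chi_{\ell-1}u),\\
h_\ell(u)&=\frac{\tau}{4S}\big[\Psi(F_\ell+u,G_\ell+u^2)-\Psi(F_\ell-u,G_\ell+u^2)\big].
\end{align*}
The mechanism handles $u$ by repeating the following \emph{step}.
\begin{enumerate}
\item Each tracker computes a \emph{decision} $\omega_\ell$. It is the sign of $d_\ell(u)-h_\ell(u)$ if $|d_\ell(u)-h_\ell(u)|>\tau$, and zero otherwise.
\item If all decisions are zero, the mechanism answers $\sum_\ell h_\ell(u)$ and waits for the next query.
\item Otherwise, all trackers with $\omega_\ell\ne0$ simultaneously make the \emph{update} $F_\ell\leftarrow F_\ell+\omega_\ell u$, $G_\ell\leftarrow G_\ell+u^2$.
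\end{enumerate}

\subsection{Accuracy of the Mechanism}
In the next two lemmas, the analyst submits only admissible queries. Let $m_\ell$ be the number of updates of tracker $\ell$. Define
\[ Y_\ell=\sum\omega_\ell\chi_\ell u,\qquad Z_\ell=\sum\omega_\ell\chi_{\ell-1}u, \]
where the sums run over these updates and the indicators are evaluated just before each update. Set $m_{L+1}=0$ and $Z_{L+1}=0$. The first lemma holds for every outcome of the samples.

\vspace{0.2cm}
\begin{lemma}[Tracker inequalities]\label{lem:track}
At all times, $m_\ell\le g/20$,
\begin{equation}\label{eq:gain}
\frac{\tau m_\ell}{2}\le\hat p_\ell Y_\ell-\hat p_{\ell-1}Z_\ell,
\end{equation}
and each $f\in\{Y_\ell,Z_\ell\}$ satisfies
\begin{equation}\label{eq:norms}
\|f\|_\infty\le\sqrt{3\beta g},\qquad pf^2\le\beta(1+m_\ell).
\end{equation}
\end{lemma}
\vspace{0.2cm}
\begin{proof}
For a standard normal variable $\xi$,
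\[ \Psi(F,G)=\sum_s\mathbb{E}\exp\big(\xi F(s)-\xi^2G(s)/2\big). \]
Since $\cosh y\le e^{y^2/2}$, the average of the two numbers $\Psi(F\pm u,G+u^2)$ is at most $\Psi(F,G)$. Put $\kappa=\tau/(2S)$. An update of tracker $\ell$ therefore satisfies
\[ \kappa(\Psi_{\rm new}-\Psi_{\rm old})\le\omega_\ell h_\ell(u)\le\omega_\ell d_\ell(u)-\tau . \]
We sum over the updates and use $\kappa\Psi(0,0)=\tau/2$. For $m_\ell\ge1$, this gives
\begin{equation}\label{eq:pot}
\begin{aligned}
\kappa\Psi(F_\ell,G_\ell)+\frac{\tau m_\ell}{2}&\le\sum\omega_\ell d_\ell(u)\\
&=\hat p_\ell Y_\ell-\hat p_{\ell-1}Z_\ell .
\end{aligned}
\end{equation}
This proves~\eqref{eq:gain}, which is trivial for $m_\ell=0$.

Suppose that $m_\ell\le g$. We have $|d_\ell(u)|\le2\sqrt g$ and $\tau\ge144/\sqrt g$, so~\eqref{eq:pot} gives $\Psi(F_\ell,G_\ell)\le Sg^2$. Also $G_\ell\le g^2$. Bounding each term of $\Psi$ by the whole sum yields
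\begin{equation}\label{eq:self}
F_\ell^2\le2\ln(2Sg^3)(1+G_\ell)\le\beta(1+G_\ell).
\end{equation}
The same bound holds at all earlier times.

A state that stops being live in a block never becomes live in it again. Hence $Y_\ell(s)$ is either zero or the value of $F_\ell(s)$ just after the last update of tracker $\ell$ at which $s$ was live in block $\ell$. At that moment, $G_\ell(s)\le2g$. The same statements hold for $Z_\ell(s)$ and block $\ell-1$. By~\eqref{eq:self}, each $f\in\{Y_\ell,Z_\ell\}$ thus satisfies $f^2\le3\beta g$ and $f^2\le\beta(1+G_\ell)$. Admissibility gives $pG_\ell\le m_\ell$, and~\eqref{eq:norms} follows.

Finally, \eqref{eq:gain} and~\eqref{eq:norms} imply
\[ m_\ell\le4\sqrt{3\beta g}/\tau\le g/20 . \]
Thus $m_\ell$ never reaches $g$, and the bounds hold at all times.
\end{proof}
\vspace{0.2cm}

In particular, the interaction ends within $k'=k+Lg$ steps. From now on, all quantities are evaluated at its end. Put
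\[ j_\ell=m_\ell+m_{\ell+1}+1 . \]

\begin{lemma}[Overfitting of one block]\label{lem:leak}
With probability at least $1-\delta$, the following statements hold.
\begin{enumerate}
\item For every $\ell\in\{1,\dots,L\}$ and $f\in\{Y_\ell,Z_{\ell+1}\}$,
\[ |(\hat p_\ell-p)f|\le5j_\ell\sqrt{\beta/g}. \]
\item If $m_L=0$, then $|(\hat p_L-p)u|\le\tau$ for every query $u$ that was submitted.
\end{enumerate}
\end{lemma}
\vspace{0.2cm}
\begin{proof}
Fix $\ell$. Condition on the randomness of the analyst and on all blocks other than $\ell$. Block $\ell$ enters the interaction only through the decisions of trackers $\ell$ and $\ell+1$, or of tracker $L$ alone if $\ell=L$. Indeed, the other targets do not involve $\hat p_\ell$, and the predictions and live sets are functions of the queries and earlier decisions.

A \emph{record} lists the nonzero decisions of these trackers, each by its step number, tracker, and sign. There are at most $(4k')^j$ records with $j$ entries. For each record, simulate the interaction for at most $k'$ steps, reading these decisions from the record. The simulation does not use block $\ell$. Its final vectors $Y_\ell$ and $Z_{\ell+1}$ are therefore fixed under the conditioning.

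Apply~\eqref{eq:bern} to these two vectors with $t=(j+1)\beta$. Since $e^\beta\ge8k'$, the probability of a failure for some record is at most
\[ \sum_{j\ge0}4(4k')^je^{-(j+1)\beta}\le8e^{-\beta}. \]
For $\ell=L$ and the empty record, also apply~\eqref{eq:bern} with $t=\beta$ to each of the at most $k$ simulated queries. The total failure probability over all blocks is at most $(8L+2k)e^{-\beta}\le\delta$.

Suppose that no failure occurs. The actual interaction coincides with the simulation of its own record, which has $j_\ell-1$ entries. By~\eqref{eq:norms}, each $f\in\{Y_\ell,Z_{\ell+1}\}$ has $pf^2\le\beta j_\ell$ and $\|f\|_\infty\le\sqrt{3\beta g}$. As $n\ge g\beta$,
\[ |(\hat p_\ell-p)f|\le(\sqrt2+2\sqrt3)\,j_\ell\sqrt{\beta/g}, \]
which proves the first statement. If $m_L=0$, the actual record for block $L$ is empty. Every submitted query then satisfies $|(\hat p_L-p)u|\le(\sqrt2+2)/\sqrt g\le\tau$.
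\end{proof}

\vspace{0.2cm}
\begin{theorem}[Adaptive queries]\label{thm:ada}
The mechanism uses the number of samples in~\eqref{eq:size}. For every $p$ and every analyst, with probability at least $1-\delta$, each query $u$ that precedes the first inadmissible query is answered within $\alpha$ of $pu$.
\end{theorem}
\vspace{0.2cm}
\begin{proof}
We may assume that the analyst stops just before its first inadmissible query. Work on the event of Lemma~\ref{lem:leak}, and let $2\le\ell\le L$.

The vectors $Y_\ell$ and $Z_\ell$ agree at every state that is still live in both blocks $\ell-1$ and $\ell$. By Markov's inequality, the other states have total probability at most $(j_{\ell-1}+j_\ell)/g$ under $p$. Hence~\eqref{eq:norms} gives
\[ |p(Y_\ell-Z_\ell)|\le4(j_{\ell-1}+j_\ell)\sqrt{\beta/g}. \]
Combining this with~\eqref{eq:gain} and Lemma~\ref{lem:leak}, we obtain
\begin{align*}
\frac{\tau m_\ell}{2}&\le(\hat p_\ell-p)Y_\ell-(\hat p_{\ell-1}-p)Z_\ell+p(Y_\ell-Z_\ell)\\
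&\le9(j_{\ell-1}+j_\ell)\sqrt{\beta/g}=\frac{\tau}{16}(j_{\ell-1}+j_\ell).
\end{align*}
Equivalently,
\[ m_\ell\le\frac{m_{\ell-1}+2m_\ell+m_{\ell+1}+2}{8}. \]
The numbers $M_\ell=\max_{i\ge\ell}m_i$ therefore satisfy $M_\ell\le M_{\ell-1}/2+1/4$. Since $M_1\le g/20$ and $2^L\ge g$,
\[ m_L\le\frac12+2^{1-L}\frac g{20}<1 . \]
Thus $m_L=0$, and all states remain live in block $L$. The targets telescope to $\sum_\ell d_\ell(u)=\hat p_Lu$, so each answer is within $L\tau$ of $\hat p_Lu$. By the second statement of Lemma~\ref{lem:leak}, it is within $(L+1)\tau\le\alpha$ of $pu$.
\end{proof}
\vspace{0.2cm}

The exponent of $\alpha$ is optimal already for one query. The answers may be far from the empirical means of the early blocks, so the lower bound of~\cite{lyu} does not apply.

To obtain the right power of $H$, we need errors that scale with the standard deviation of the query. Guarantees of this kind, with sample size growing as $\sqrt k$, were given in~\cite{feldman}. Here they follow by rescaling.

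\vspace{0.2cm}
\begin{lemma}[Variance-dependent intervals]\label{lem:var}
There is a procedure that takes $v\in[0,1]^{\cal S}$, submits at most $4/\alpha$ queries, and returns numbers $c$ and $\rho$. Each query is admissible if the earlier ones were answered within $\alpha$. If all are answered within $\alpha$, then
\[ |c-pv|\le\rho,\qquad\alpha^2\le\rho\le3\alpha\sd_p(v)+32\alpha^2 . \]
\end{lemma}
\vspace{0.2cm}
\begin{proof}
We maintain $c_0\in[0,1]$ and $\sigma\in[\alpha,1]$ with $p(v-c_0)^2\le\sigma^2$, starting from $c_0=0$ and $\sigma=1$.

Submit the admissible query $(v-c_0)/\sigma$. Undoing the shift and scaling, and clipping to $[0,1]$, gives $c$ with $|c-pv|\le\alpha\sigma$. If $\sigma\le32\alpha$, return $c$ and $\rho=\alpha\sigma$.

Otherwise, note that
\[ p(v-c)^4\le p(v-c)^2\le\sd_p(v)^2+\alpha^2\sigma^2\le4\sigma^2 . \]
Thus $(v-c)^2/(2\sigma)$ is admissible. Submitting it gives an estimate of $p(v-c)^2$ with error at most $2\alpha\sigma\le\sigma^2/16$. If the estimate is at most $3\sigma^2/16$, then $p(v-c)^2\le\sigma^2/4$, and we repeat with $(c_0,\sigma)$ replaced by $(c,\sigma/2)$. If it is larger, then
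\[ \sd_p(v)^2\ge\sigma^2/8-\alpha^2\sigma^2\ge\sigma^2/9, \]
because $\alpha<1/32$ in this case. We then return $c$ and $\rho=\alpha\sigma\le3\alpha\sd_p(v)$.

At most $2+2\log_2(1/\alpha)\le4/\alpha$ queries are submitted.
\end{proof}

\section{FINITE-SAMPLE ANALYSIS OF EQUILIBRIUM LEARNING IN GENERAL-SUM MARKOV GAMES}
\subsection{Construction of a Certified Model}
We look for a transition model $\widetilde P$ that predicts the expectations of its own equilibrium values correctly. It may be far from $P$ in all other directions. The loop of proposing, testing, and correcting a hypothesis follows the pattern of~\cite{hardt}.

Given $\epsilon\in(0,H]$ and $\delta\in(0,1)$, set
\[ \eta=\frac{\epsilon}{16H^{3/2}},\qquad\alpha=\frac\eta{10},\qquad R=\left\lceil\frac{S^2AB}{\alpha^4}\right\rceil+1 . \]
For each triple $x$, create an independent mechanism for $P_x$ with accuracy $\alpha$, failure probability $\delta/(SAB)$, and $k=\lceil8R/\alpha\rceil$. No other samples are drawn. Initialize each $\widetilde P_x$ to the uniform distribution, and repeat the following round.
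\begin{enumerate}
\item Find any $\eta^2H$-equilibrium $\pi$ of the game with transitions $\widetilde P$. Let $\widetilde V^i$ and $\widetilde Q^i$ be its value functions in that game.
\item For each $x$ and $i$, apply Lemma~\ref{lem:var} to $v^i=\widetilde V^i/H$ with the mechanism of $x$. Call the result $(c^i_x,\rho^i_x)$.
\item If $|\widetilde P_xv^i-c^i_x|\le2\rho^i_x$ for all $x$ and $i$, output $\pi$, $\widetilde Q^1$, and $\widetilde Q^2$.
\item Otherwise, choose a violating pair $(x,i)$. Replace $\widetilde P_x$ by its Euclidean projection onto the set of distributions $q$ with $|qv^i-c^i_x|\le\rho^i_x$.
\end{enumerate}
The algorithm reports failure if this set is empty or if $R$ rounds pass without an output.

\vspace{0.2cm}
\begin{proposition}\label{prop:cert}
With probability at least $1-\delta$, the algorithm produces an output, and both $V=\widetilde V^1$ and $V=\widetilde V^2$ satisfy
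\begin{equation}\label{eq:cert}
|(\widetilde P_x-P_x)V|\le\eta\sd_{P_x}(V)+\eta^2H\quad\text{for all }x.
\end{equation}
\end{proposition}
\vspace{0.2cm}
\begin{proof}
For the mechanism of a fixed triple $x$, the rest of the algorithm is an analyst. This includes the solver and the other mechanisms, whose samples are independent of those of $x$. By Theorem~\ref{thm:ada} and a union bound, with probability at least $1-\delta$ every mechanism is accurate until its first inadmissible query. By Lemma~\ref{lem:var} and induction, no inadmissible query is then submitted, and all intervals are valid.

On this event, the convex set in the fourth item contains $P_x$. The projection changes $\widetilde P_xv^i$ by at least $\rho^i_x\ge\alpha^2$, so it moves $\widetilde P_x$ by at least $\alpha^2/\sqrt S$ in Euclidean norm. By the Pythagorean inequality for projections, $\|\widetilde P_x-P_x\|_2^2$ decreases by at least $\alpha^4/S$. This quantity is initially at most $1$. Hence there are at most $S^2AB/\alpha^4$ projections in total, and the algorithm produces an output.

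In the last round,
\[ |(\widetilde P_x-P_x)v^i|\le3\rho^i_x\le9\alpha\sd_{P_x}(v^i)+96\alpha^2 . \]
Multiplying by $H$ and using $\eta=10\alpha$ proves~\eqref{eq:cert}.
\end{proof}
\vspace{0.2cm}

The next proposition shows that one certified vector controls all deviations of a player. Its proof adapts the total-variance argument of~\cite{azar}.

\vspace{0.2cm}
\begin{proposition}\label{prop:comp}
Let $V\in[0,H]^{\cal S}$ satisfy~\eqref{eq:cert}. Let $\mu$ be a stationary joint policy, and let $V_\mu$ be its value under $P$ for a reward $r$ with values in $[0,1]$.
\begin{enumerate}
\item If $V\ge r_\mu+\gamma\widetilde P_\mu V-\eta^2H$, then $V_\mu\le V+\epsilon/4$.
\item If $V=r_\mu+\gamma\widetilde P_\mu V$, then $\|V_\mu-V\|_\infty\le\epsilon/4$.
\end{enumerate}
\end{proposition}
\vspace{0.2cm}
\begin{proof}
Put $W=P_\mu V$ and
\[ e=\gamma\eta\sqrt{P_\mu(V\cdot V)-W\cdot W}+2\eta^2H . \]
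By Jensen's inequality and the law of total variance, the square root at $s$ is at least the average of $\sd_{P_x}(V)$ over the triples $x$ played by $\mu$ at $s$. Thus~\eqref{eq:cert} gives, in both cases,
\begin{equation}\label{eq:super}
V\ge r_\mu+\gamma W-e .
\end{equation}
In the second case it also gives $V\le r_\mu+\gamma W+e$.

Fix a state $s_0$, write $\langle f\rangle=[(I-\gamma P_\mu)^{-1}f](s_0)$, and let $E=\langle e\rangle$. The functional $\langle\cdot\rangle$ is positive, with $\langle1\rangle=H$, $\langle r_\mu\rangle=V_\mu(s_0)$, and $\langle V-\gamma W\rangle=V(s_0)$. Both claims therefore follow once we show that $E\le\epsilon/4$.

By~\eqref{eq:super}, the negative part of $V-\gamma W$ is at most $e$. Hence
\[ \langle(V-\gamma W)^+\rangle\le V(s_0)+E\le H+E . \]
Since $\gamma\langle P_\mu f\rangle\le\langle f\rangle$ for $f\ge0$,
\begin{align*}
\gamma^2\langle P_\mu(V\cdot V)-W\cdot W\rangle
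&\le\langle(V+\gamma W)(V-\gamma W)\rangle\\
&\le2H(H+E).
\end{align*}
The Cauchy--Schwarz inequality now yields
\begin{align*}
E&\le\eta H\sqrt{2(H+E)}+2\eta^2H^2\\
&\le\sqrt2\,\eta H^{3/2}+E/2+3\eta^2H^2,
\end{align*}
where the last line uses $\eta H\sqrt{2E}\le E/2+\eta^2H^2$. Because $\epsilon\le H$, we conclude that
\[ E\le3\eta H^{3/2}+6\eta^2H^2=\frac{3\epsilon}{16}+\frac{6\epsilon^2}{256H}\le\frac\epsilon4 . \]
\end{proof}

\subsection{Finite-Sample Error Bound}
\begin{theorem}[Stackelberg equilibria]\label{thm:main}
Under Assumption~\ref{ass}, for every game, every $\epsilon\in(0,H]$, and every $\delta\in(0,1)$, the algorithm uses
\[ O\!\left(\frac{SAB}{(1-\gamma)^3\epsilon^2}\,\log^5\frac{2SAB}{(1-\gamma)^2\epsilon\delta}\right) \]
samples. With probability at least $1-\delta$, its output $\pi$ is an $\epsilon$-equilibrium, and $\|\widetilde Q^i-Q^i_\pi\|_\infty\le\epsilon$ for $i=1,2$.
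\end{theorem}
\vspace{0.2cm}
\begin{proof}
The sample count follows from~\eqref{eq:size}, since $k$ is polynomial in $S$, $A$, $B$, and $1/\alpha$. Work on the event of Proposition~\ref{prop:cert}. The right side of~\eqref{eq:cert} is at most $\eta H/2+\eta^2H\le\epsilon/16$. The second part of Proposition~\ref{prop:comp} therefore gives
\begin{equation}\label{eq:own}
\|V^i_\pi-\widetilde V^i\|_\infty\le\frac\epsilon4,\qquad\|Q^i_\pi-\widetilde Q^i\|_\infty\le\frac{5\epsilon}{16}.
\end{equation}

Let $\mu$ be obtained from $\pi$ by a stationary deviation of player $i$. In the model $\widetilde P$, deviating for a single step gains at most $\eta^2H$, so
\[ \widetilde V^i\ge r^i_\mu+\gamma\widetilde P_\mu\widetilde V^i-\eta^2H . \]
The first part of Proposition~\ref{prop:comp} gives
\begin{equation}\label{eq:dev}
V^i_\mu\le\widetilde V^i+\frac\epsilon4,\qquad Q^i_\mu\le\widetilde Q^i+\frac{5\epsilon}{16}.
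\end{equation}
By~\eqref{eq:own} and~\eqref{eq:dev}, the leader gains at most $\epsilon/2$ at any state. For the follower, the equilibrium condition in the model implies
\[ \max_b\widetilde Q^2(s,a,b)\le\sum_b\pi^2(b\mid s,a)\widetilde Q^2(s,a,b)+\eta^2H . \]
The gain of the follower at any $(s,a)$ is thus at most $5\epsilon/8+\eta^2H\le\epsilon$.
\end{proof}
\vspace{0.2cm}

The order of moves plays no role in the two propositions. Consider a game in which $m$ players move simultaneously, with $A_1,\dots,A_m$ actions. A stationary product policy is an \emph{$\epsilon$-Nash equilibrium} if no player can gain more than $\epsilon$ from any initial state.

\vspace{0.2cm}
\begin{corollary}[Nash equilibria]\label{cor:nash}
Let $D=S\prod_iA_i$ and $\epsilon\in(0,H]$. A stationary $\epsilon$-Nash equilibrium can be found with probability at least $1-\delta$ from
\[ O\!\left(\frac{DH^3}{\epsilon^2}\log^5\frac{2mDH^2}{\epsilon\delta}\right) \]
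samples.
\end{corollary}
\vspace{0.2cm}
\begin{proof}
Use one mechanism for each of the $D$ pairs of a state and a joint action, replace $SAB$ by $D$ in the parameters, and take $k=\lceil4mR/\alpha\rceil$. In each round, find a stationary $\eta^2H$-Nash equilibrium of the model, which exists by~\cite{fink}, and test all $m$ value vectors. Both propositions hold with the same proofs. The bounds on values in~\eqref{eq:own} and~\eqref{eq:dev} show that no player gains more than $\epsilon/2$.
\end{proof}

\section{LOWER BOUNDS}
\subsection{Optimality of the Rate}
The matching lower bound combines the self-loop construction of~\cite{azar} with the averaging argument of~\cite{auer}.

\vspace{0.2cm}
\begin{theorem}\label{thm:lower}
Let $S,B\ge2$, $A\ge1$, $\gamma\in[1/2,1)$, and $0<\epsilon\le H/120$. Suppose that an algorithm draws at most $T$ samples, possibly adaptively, and outputs an $\epsilon$-equilibrium with probability at least $2/3$ in every game. Then $T=\Omega(SABH^3/\epsilon^2)$.
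\end{theorem}
\vspace{0.2cm}
\begin{proof}
Put $\Delta=60\epsilon/H^2\le1/(2H)$. One state is absorbing with rewards $(0,1)$, and all other states have rewards $(1,0)$. For each nonabsorbing $s$ and each $a$, choose an action $b_{s,a}$ uniformly and independently. The triple $(s,a,b)$ stays at $s$ with probability $\gamma-\Delta$ if $b=b_{s,a}$, and with probability $\gamma$ otherwise. With the remaining probability it moves to the absorbing state.

If the average staying probability at $s$ is $q$, the value of the leader is $f(q)=1/(1-\gamma q)$. We have $f'\ge2H^2/25$ on $[\gamma-\Delta,\gamma]$. The game has constant sum, and the follower can hold the leader to $f(\gamma-\Delta)$. In an $\epsilon$-equilibrium, no deviation of the leader can therefore earn more than $f(\gamma-\Delta)+2\epsilon$. If $\pi^2(b_{s,a}\mid s,a)\le1/2$, however, always playing $a$ earns at least
\[ f(\gamma-\Delta/2)\ge f(\gamma-\Delta)+2.4\epsilon . \]
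Hence an $\epsilon$-equilibrium identifies every $b_{s,a}$.

Some nonabsorbing pair $(s,a)$ receives at most $T/((S-1)A)$ samples in expectation. Stop the algorithm if it requests more than $T_0=20T/((S-1)A)$ samples there. By Markov's inequality, it still identifies $b_{s,a}$ with probability at least $0.6$.

Compare with the game in which all $B$ actions at $(s,a)$ have staying probability $\gamma$. The Kullback--Leibler divergence between Bernoulli laws with means $\gamma$ and $\gamma-\Delta$ is at most $4H\Delta^2$. The chain rule, Pinsker's inequality, and averaging over $b_{s,a}$ give
\[ 0.6\le\frac1B+\sqrt{\frac{2H\Delta^2T_0}{B}} . \]
Thus $T_0\ge B/(200H\Delta^2)$, which proves the claim.
\end{proof}
\vspace{0.2cm}

For simultaneous moves, the single-agent lower bound~\cite{azar} shows that Corollary~\ref{cor:nash} is optimal in $S$, $H$, and $\epsilon$ up to logarithmic factors. We do not claim that its dependence on the numbers of actions is optimal.

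\subsection{Failure of the Plug-In Method}
A folklore observation in adaptive data analysis is that one empirical mean, known to high precision, can reveal a whole sample. The game below exploits it. The value of the follower encodes the sample, and equilibrium play decodes it and rewards the leader exactly at the sampled states.

\vspace{0.2cm}
\begin{theorem}\label{thm:plugin}
Let $\gamma=1/2$ and $A=B=2$. For every $N\ge1$, there is a game with $O(N\log(N+1))$ states that has the following property. For every outcome of $N$ samples per triple, no exact equilibrium of the empirical game is an $\epsilon$-equilibrium of the true game with $\epsilon<1/32$.
\end{theorem}
\vspace{0.2cm}
\begin{proof}
We use rewards in $[-1,1]$ and exhibit a deviation that gains at least $1/16$. The map $r\mapsto(1+r)/2$ then gives the theorem. Put $K=8N$, $w=\lceil\log_2(N+1)\rceil$, $J=wK$, and
\[ \theta_i=\frac{2^{i-4J-1}}{N},\qquad c_j=2^{-J}\left(2^{w(j-1)}+\frac1{2N}\right). \]

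The game has an absorbing state $\bot$ with zero rewards, states $o$ and $z$, leaves $t_1,\dots,t_K$, and decoding states $y_0,\dots,y_J$. Rewards are listed as (leader, follower), and an action that is not mentioned has no effect.
\begin{itemize}
\item At $o$, action $a=1$ pays $(0,0)$ and leads to $z$. Action $a=2$ pays $(1/8,0)$ and leads to $\bot$.
\item At $z$, the pair $(a,b)=(1,1)$ pays $(0,0)$ and leads to a uniformly random leaf. The other pairs pay $(-1,-1)$ and lead to $\bot$.
\item At $t_j$, action $b=1$ pays $(1,\,c_j-\theta_{wj}2^{w(j-1)}/2)$ and leads to $y_{wj}$. Action $b=2$ pays $(0,c_j)$ and leads to $\bot$.
\item At $y_i$ with $i<J$, action $a=1$ pays $(0,0)$ and leads to $y_{i+1}$. The pair $(2,1)$ pays $(1,-\theta_i2^i)$ and leads to $y_{i+1}$. The pair $(2,2)$ pays $(-1,0)$ and leads to $\bot$.
\item From $y_J$, a path of $2J$ steps with zero rewards leads to $z$.
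\end{itemize}
There are $O(J)$ states, and only the triple $(z,1,1)$ has a random transition. Let $N_j$ be the number of its samples equal to $t_j$. Since $N_j<2^w$, these counts are the digits in base $2^w$ of the integer
\[ C=\sum_{j=1}^KN_j2^{w(j-1)}<2^J . \]

Take any exact equilibrium of the empirical game. Its values $V^1,V^2$ lie in $[-2,2]$. At each leaf, $V^1(t_j)\ge0$ and $V^2(t_j)\ge c_j$. Hence $(1,1)$ is played at $z$, and both values at $z$ lie in $[0,1]$.

It follows that $0\le V^2(y_J)\le2^{-2J}$. Since $V^2(y_i)\le\max\{0,V^2(y_{i+1})/2\}$, all $V^2(y_i)$ are at most $2^{-2J}$. Consequently, $c_j\le V^2(t_j)\le c_j+2^{-2J}$, and
\[ V^2(y_J)=\frac{2^{-2J-1}}{N}\sum_jN_jV^2(t_j)=\theta_J(C+\zeta) \]
for some $\zeta\in[1/2,\,1/2+N2^{-J}]\subset(0,1)$.

We claim that, for all $i$,
\begin{equation}\label{eq:decode}
V^1(y_i)\ge0,\qquad V^2(y_i)=\theta_i\big((C\bmod2^i)+\zeta\big).
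\end{equation}
This holds for $i=J$. Assume it for $i+1$. After $a=2$ at $y_i$, action $b=2$ gives the follower zero, while $b=1$ gives
\[ \theta_i\big((C\bmod2^{i+1})+\zeta-2^i\big). \]
This number is positive if bit $i$ of $C$ is one, and negative otherwise. In the first case, the follower replies $b=1$ and the leader strictly prefers $a=2$. In the second case, the follower replies $b=2$ and the leader strictly prefers $a=1$. Both cases give~\eqref{eq:decode} for $i$.

At the leaf $t_j$, the advantage of $b=1$ over $b=2$ for the follower is therefore
\[ \frac{\theta_{wj}}2\big((C\bmod2^{wj})+\zeta-2^{w(j-1)}\big). \]
It is positive if $N_j\ge1$ and negative if $N_j=0$. So the follower plays $b=1$ exactly at the sampled leaves, and $V^1\ge1$ there. At $o$, action $a=1$ has empirical value at least $1/4$, and the leader chooses it.

Now evaluate the same policy in the true game. At most $N$ of the $8N$ leaves were sampled. Each of them is worth at most $2$ to the leader, and the other leaves are worth zero. The value of the leader at $o$ is thus at most $\frac14\cdot\frac18\cdot2=\frac1{16}$. Deviating to $a=2$ earns $1/8$.
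\end{proof}
\vspace{0.2cm}

The plug-in method thus needs $\Omega(S^2/\log S)$ samples in the worst case at constant accuracy and discount factor, whereas Theorem~\ref{thm:main} uses $\widetilde O(S)$. Splitting the stages into half-steps gives a turn-based game with the same behavior, so the conclusion also applies to stationary Nash equilibria.

\section{CONCLUSIONS}
Stationary Stackelberg equilibria of general-sum Markov games can be learned at the single-agent minimax rate, up to logarithmic factors, and the same upper bound holds for stationary Nash equilibria. Neither a contractive Bellman operator nor a unique equilibrium value is needed. What must be controlled is the dependence of the equilibrium values on the samples. The plug-in method fails to control it, while the chain of trackers does so at a polylogarithmic cost. It remains open whether the same rate can be attained with memory proportional to the size of the Q-tables, and how the sample complexity of Nash equilibria depends on the numbers of actions.

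\begin{thebibliography}{99}

\bibitem{azar} M.~G. Azar, R.~Munos, and H.~J. Kappen, ``Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model,'' \emph{Machine Learning}, vol.~91, 2013.

\bibitem{agarwal} A.~Agarwal, S.~Kakade, and L.~F. Yang, ``Model-based reinforcement learning with a generative model is minimax optimal,'' in \emph{COLT}, 2020.

\bibitem{li2020} G.~Li, Y.~Wei, Y.~Chi, Y.~Gu, and Y.~Chen, ``Breaking the sample size barrier in model-based reinforcement learning with a generative model,'' in \emph{NeurIPS}, 2020.

\bibitem{sidford} A.~Sidford, M.~Wang, L.~F. Yang, and Y.~Ye, ``Solving discounted stochastic two-player games with near-optimal time and sample complexity,'' in \emph{AISTATS}, 2020.

\bibitem{zhang} K.~Zhang, S.~Kakade, T.~Ba\c{s}ar, and L.~F. Yang, ``Model-based multi-agent RL in zero-sum Markov games with near-optimal sample complexity,'' in \emph{NeurIPS}, 2020.

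\bibitem{hu} J.~Hu and M.~P. Wellman, ``Nash Q-learning for general-sum stochastic games,'' \emph{Journal of Machine Learning Research}, vol.~4, 2003.

\bibitem{zinkevich} M.~Zinkevich, A.~Greenwald, and M.~L. Littman, ``Cyclic equilibria in Markov games,'' in \emph{NeurIPS}, 2005.

\bibitem{daskalakis} C.~Daskalakis, N.~Golowich, and K.~Zhang, ``The complexity of Markov equilibrium in stochastic games,'' in \emph{COLT}, 2023.

\bibitem{jin} Y.~Jin, V.~Muthukumar, and A.~Sidford, ``The complexity of infinite-horizon general-sum stochastic games,'' in \emph{ITCS}, 2023.

\bibitem{liu} Q.~Liu, T.~Yu, Y.~Bai, and C.~Jin, ``A sharp analysis of model-based reinforcement learning with self-play,'' in \emph{ICML}, 2021.

\bibitem{li2022} G.~Li, Y.~Chi, Y.~Wei, and Y.~Chen, ``Minimax-optimal multi-agent RL in Markov games with a generative model,'' in \emph{NeurIPS}, 2022.

\bibitem{jeong} N.~Jeong and D.~Lee, ``Finite-time analysis of Q-value iteration for general-sum Stackelberg games,'' arXiv:2604.04394, 2026.

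\bibitem{bai} Y.~Bai, C.~Jin, H.~Wang, and C.~Xiong, ``Sample-efficient learning of Stackelberg equilibria in general-sum games,'' in \emph{NeurIPS}, 2021.

\bibitem{zhong} H.~Zhong, Z.~Yang, Z.~Wang, and M.~I. Jordan, ``Can reinforcement learning find Stackelberg-Nash equilibria in general-sum Markov games with myopic followers?'' arXiv:2112.13521, 2021.

\bibitem{subramanian} J.~Subramanian, A.~Sinha, and A.~Mahajan, ``Robustness and sample complexity of model-based MARL for general-sum Markov games,'' \emph{Dynamic Games and Applications}, vol.~13, 2023.

\bibitem{dwork} C.~Dwork, V.~Feldman, M.~Hardt, T.~Pitassi, O.~Reingold, and A.~Roth, ``Preserving statistical validity in adaptive data analysis,'' in \emph{STOC}, 2015.

\bibitem{bassily} R.~Bassily, K.~Nissim, A.~Smith, T.~Steinke, U.~Stemmer, and J.~Ullman, ``Algorithmic stability for adaptive data analysis,'' in \emph{STOC}, 2016.

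\bibitem{lyu} X.~Lyu and K.~Talwar, ``Fingerprinting codes meet geometry: Improved lower bounds for private query release and adaptive data analysis,'' in \emph{STOC}, 2025.

\bibitem{fink} A.~M. Fink, ``Equilibrium in a stochastic $n$-person game,'' \emph{Journal of Science of the Hiroshima University, Series A-I}, vol.~28, 1964.

\bibitem{dwork2} C.~Dwork, V.~Feldman, M.~Hardt, T.~Pitassi, O.~Reingold, and A.~Roth, ``Generalization in adaptive data analysis and holdout reuse,'' in \emph{NeurIPS}, 2015.

\bibitem{blum} A.~Blum and M.~Hardt, ``The Ladder: A reliable leaderboard for machine learning competitions,'' in \emph{ICML}, 2015.

\bibitem{pena} V.~H. de~la Pe\~na, M.~J. Klass, and T.~L. Lai, ``Self-normalized processes: Exponential inequalities, moment bounds and iterated logarithm laws,'' \emph{Annals of Probability}, vol.~32, 2004.

\bibitem{orabona} F.~Orabona and D.~P\'al, ``Coin betting and parameter-free online learning,'' in \emph{NeurIPS}, 2016.

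\bibitem{foster} D.~J. Foster, A.~Rakhlin, and K.~Sridharan, ``Online learning: Sufficient statistics and the Burkholder method,'' in \emph{COLT}, 2018.

\bibitem{feldman} V.~Feldman and T.~Steinke, ``Generalization for adaptively-chosen estimators via stable median,'' in \emph{COLT}, 2017.

\bibitem{hardt} M.~Hardt and G.~N. Rothblum, ``A multiplicative weights mechanism for privacy-preserving data analysis,'' in \emph{FOCS}, 2010.

\bibitem{auer} P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~E. Schapire, ``The nonstochastic multiarmed bandit problem,'' \emph{SIAM Journal on Computing}, vol.~32, 2002.

\end{thebibliography}

\end{document}
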